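\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\bB}{\mathbf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\res}{\mathbin{\llcorner}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cof}{cof}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
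\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\title[Level-dependent energies for hierarchical structured deformations]{Level-dependent energies for hierarchical structured deformations with non-coercive interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An energy can be assigned to a hierarchical structured deformation by relaxing once for each submacroscopic level. For coercive interfacial densities it is given by recursive cell formulas, in which the interfacial density stops changing after the first step. We determine how far coercivity can be weakened, for maps from $\R^N$ to $\R^d$ with $N\geq2$, densities sublinear in the jump, and approximating sequences bounded in $BV$.
(i) The cell formulas hold in a whole uniform neighbourhood of an $x$-independent density if and only if no family of at most $dN$ nonzero cost-free jumps $\lambda\otimes\nu$ sums to zero. Otherwise there are arbitrarily small perturbations, smooth in $x$, whose interfacial energy drops at every step.
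(ii) For the model density $|\lambda\cdot\nu|$ and convex bulk energies, such perturbations realize every sequence $1=c_1\geq c_2\geq\dots\geq0$. A disarrangement $M$ at the $k$-th finest level then costs exactly $c_k|\tr M|$ on a set of nearly full measure on which the density has not been changed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A structured deformation \cite{DPO} of a body $\Omega\subset\R^N$ is a pair $(g,G)$. The map $g\colon\Omega\to\R^d$ is the observed deformation, and $\nabla g-G$ is the part of its gradient produced by slips and separations, or \emph{disarrangements}, too small to be seen. To describe materials that slip at several scales, Deseri and Owen \cite{DO} replaced $G$ by one field for each of $L$ submacroscopic levels. We number the levels from the finest and write such a hierarchy as $(g,B_L,\dots,B_1)$. With $B_{L+1}\coloneqq\nabla g$, the disarrangement at the $j$-th level is $B_{j+1}-B_j$.

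Choksi and Fonseca \cite{CF} obtained the energy of a pair $(g,G)$ by relaxing
\begin{equation}\label{E}
E(u)\coloneqq\int_\Omega W(x,\nabla u)\,\de x+\int_{S_u}\psi(x,[u],\nu_u)\,\de\cH^{N-1}.
\end{equation}
Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ} treat hierarchies by relaxing $L$ times. They assume that $\psi$ is sublinear in the jump and coercive:
\begin{equation}\label{coer}
\psi(x,\lambda,\nu)\geq c|\lambda|\qquad\text{for some }c>0.
\end{equation}
They show that the relaxed densities can be relaxed again, so that the energy is computed by a recursion of cell formulas in which $x$ is only a parameter. The interfacial density does not change after the first step \cite[Theorem~2.10, Remark~2.11(ii), and Section~3.2]{BMMOZ}. The subsequent papers \cite{BMZ,BMMOZ2} allow $W$ to be measurable in $x$ and relax all the levels simultaneously, but their general theorems keep \eqref{coer}. For a single level, Donati and Friedrich \cite{DF} treat densities comparable to $\min\{|\lambda|,1\}$.

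These hypotheses exclude cost-free slip. In particular they exclude the density $|\lambda\cdot\nu|$ of \cite{OP,BMMO}, which supplies the explicit example in \cite[Section~3.3]{BMMOZ}. For one level there is a standard remedy: if the approximating sequences are required to be bounded in $BV$, the cell formulas hold without \eqref{coer}; see \cite[Remark~3.3]{CF}, \cite[Theorem~1.1]{BMMO}, and Theorem~\ref{thm_CF} below. It is noted in \cite[Remark~2.6(ii)]{BMMOZ} that the argument for several levels does use \eqref{coer}. Still, the recursion works for $|\lambda\cdot\nu|$ and convex $W$, and gives the bulk density $W(B_1)+\sum_j|\tr(B_{j+1}-B_j)|$. One may therefore ask whether \eqref{coer} is needed at all.

We answer this question for $N\geq2$, imposing the $BV$ bound at each step. There are two results.

(i) The example is unstable, and the energies of its levels can be prescribed (Theorem~\ref{thm_main}). Given $1=c_1\geq c_2\geq\dots\geq0$, there is a density $\psi$, smooth in $x$ and uniformly as close to $|\lambda\cdot\nu|$ as we wish, with the following property. For every convex $W$ of $p$-growth, $p>1$, and every $L$, the relaxed bulk density is
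\begin{equation}\label{intro}
W(x,B_1)+\sum_{j=1}^L c_j\,|\tr(B_{j+1}-B_j)|
\end{equation}
on a compact set $F$ of nearly full measure. On $F$ we have $\psi=|\lambda\cdot\nu|$, so the cell formulas predict $c_j=1$ for all $j$. The monotonicity of $(c_j)$ is necessary. With $c_j\in\{0,1\}$, the construction applies to every $x$-independent density for which finitely many nonzero cost-free jumps $\lambda\otimes\nu$ sum to zero.

(ii) Condition \eqref{coer} can be replaced by the requirement that no such sum with at most $dN$ terms exists (Theorem~\ref{thm_sharp}). This condition is open, and under it the cell formulas hold at all levels, for every bulk density allowed in \cite{BMMOZ}. Every $x$-independent density that violates it is a uniform limit of densities for which the formulas fail at every step after the first and the interfacial energy never stabilizes.

The source of the phenomenon is that a limit of limits of bounded sequences need not be the limit of a bounded sequence. In abstract dual spaces this goes back to the weak-* derived sets of Mazurkiewicz and Banach; see the survey \cite{Ost}. That the $BV$ bound may harm the existence theory for structured deformations was pointed out in \cite{DF}. Our task is to produce derived sets of every finite order from one continuous density, and to compute all the resulting energies. We do so with cheap cracks that separate the body locally, but that a sequence can use only if its total variation is very large. They are modelled on the von Koch curve. The lower bound uses the idea behind Whitney's function that is not constant on an arc of critical points \cite{Wh}. It also uses sums of functions with nested supports, a device familiar from the study of non-differentiability sets of Lipschitz maps \cite{ACP}.

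Section~\ref{sec_prel} fixes the setting and treats a single relaxation. Section~\ref{sec_main} contains the construction, Section~\ref{sec_sharp} the substitute for coercivity, and Section~\ref{sec_concl} some open questions.

\subsection{Notation}
\begin{itemize}
\item $N\geq2$, $d\geq1$, $1<p<\infty$, $\N=\{1,2,\dots\}$, and $\Omega\subset\R^N$ is a bounded connected open set with Lipschitz boundary.
\item $Q=(-\frac12,\frac12)^N$, and $Q_\nu$ is a rotation of $Q$ with two faces orthogonal to $\nu\in\Sph^{N-1}$.
\item For $u\in SBV$ we write $Du=\nabla u\,\cL^N+D^su$, with $D^su=[u]\otimes\nu_u\,\cH^{N-1}\res S_u$; see \cite{AFP}. We set $SD^p\coloneqq SBV(\Omega;\R^d)\times L^p(\Omega;\R^{d\times N})$.
\item $A:B$ is the scalar product of matrices, and the divergence acts on rows. $W^{**}$ is the convex envelope of $W$ in the matrix variable.
\item If $\Phi(x,\cdot)$ is positively $1$-homogeneous and $\mu$ is a matrix-valued measure, then $\Phi(x,\mu)$ is the measure $\Phi(x,\de\mu/\de|\mu|)\,|\mu|$.
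\item The constant $C$ may vary from one occurrence to the next.
\end{itemize}

\section{Preliminaries on relaxation without coercivity}\label{sec_prel}

\subsection{The iterated energy and the cell formulas}
Our hypotheses are those of \cite[Definition~2.5]{BMMOZ} with \eqref{coer} deleted.

\begin{definition}[Energy densities]\label{def_dens}
For $q\geq1$, let $\cW(q)$ be the class of continuous $W\colon\overline\Omega\times\R^{d\times N}\to[0,\infty)$ such that, for a modulus of continuity $\omega$,
\begin{align*}
|W(x,A)-W(x',A)|&\leq\omega(|x-x'|)(1+|A|^q),\\
|W(x,A)-W(x,A')|&\leq C|A-A'|(1+|A|^{q-1}+|A'|^{q-1}).
\end{align*}
We call $W$ \emph{admissible} if $W\in\cW(p)$ and $W(x,A)\geq c|A|^p-1/c$ for some $c>0$.

Let $\cI$ be the class of continuous $\psi\colon\overline\Omega\times\R^d\times\Sph^{N-1}\to[0,\infty)$ that are subadditive and positively $1$-homogeneous in $\lambda$ and satisfy $\psi(x,-\lambda,-\nu)=\psi(x,\lambda,\nu)$. Distances in $\cI$ are measured by $\|\psi\|\coloneqq\max\{|\psi(x,\lambda,\nu)|:|\lambda|=1\}$.

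A \emph{null relation of length $m\geq1$} for $\psi$ at $x$ is an identity
\[
\sum_{i=1}^m\lambda_i\otimes\nu_i=0,\qquad\text{with }\lambda_i\neq0\text{ and }\psi(x,\lambda_i,\nu_i)=0\text{ for all }i.
\]
\end{definition}

If $W$ is admissible and $\eps>0$, then
\begin{equation}\label{Wcont}
W(x,\cdot)\leq(1+\eps)W(x',\cdot)+\eps\qquad\text{whenever $|x-x'|$ is small enough.}
\end{equation}
This inequality passes to $W^{**}$, which is therefore continuous.

For $(g,G)\in SD^p$, let $\cR(g,G)$ be the set of sequences $\{u_n\}\subset SBV(\Omega;\R^d)$ with
\begin{equation}\label{conv}
u_n\to g\text{ in }L^1,\qquad\nabla u_n\rightharpoonup G\text{ in }L^p,\qquad\sup_n|Du_n|(\Omega)<\infty.
\end{equation}
Under \eqref{coer}, the last condition is automatic for sequences of bounded energy. Write $\bB_k=(B_k,\dots,B_1)$, with $B_j\in L^p(\Omega;\R^{d\times N})$. The iterated energies are $\cE_0\coloneqq E$ and
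\begin{equation}\label{Ek}
\cE_k(g,\bB_k)\coloneqq\inf\Big\{\liminf_{n\to\infty}\cE_{k-1}(u_n,\bB_{k-1}):\{u_n\}\in\cR(g,B_k)\Big\}.
\end{equation}

Next we recall the cell formulas of \cite[Section~3.2]{BMMOZ}. Let $\cC^{\rm bulk}(A,B)$ consist of the $u\in SBV(Q;\R^d)$ with trace $Ay$ on $\partial Q$, $\nabla u\in L^p$, and $\int_Q\nabla u=B$. Let $\cC^{\rm surf}(\lambda,\nu)$ consist of the $u\in SBV(Q_\nu;\R^d)$ with trace $\lambda\one_{\{y\cdot\nu\geq0\}}$ on $\partial Q_\nu$ and $\nabla u=0$. Starting from $W_0=W$ and $\psi_0=\psi$, set, for matrices $A,B_1,\dots,B_k$,
\begin{align*}
W_k(x,A,\bB_k)&\coloneqq\inf_{u\in\cC^{\rm bulk}(A,B_k)}\Big\{\int_QW_{k-1}(x,\nabla u(y),\bB_{k-1})\,\de y\\
&\hspace{9em}+\int_{S_u}\psi_{k-1}(x,[u](y),\nu_u(y))\,\de\cH^{N-1}(y)\Big\},\\
\psi_k(x,\lambda,\nu)&\coloneqq\inf_{u\in\cC^{\rm surf}(\lambda,\nu)}\int_{S_u}\psi_{k-1}(x,[u](y),\nu_u(y))\,\de\cH^{N-1}(y).
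\end{align*}

\begin{definition}[Exactness]
The recursion is \emph{exact at stage $k$} for $(W,\psi)$ if
\begin{equation}\label{exact}
\cE_k(g,G,\bB_{k-1})=\int_\Omega W_k(x,\nabla g,G,\bB_{k-1})\,\de x+\int_{S_g}\psi_k(x,[g],\nu_g)\,\de\cH^{N-1}
\end{equation}
for all $(g,G)\in SD^p$ and all constant $B_1,\dots,B_{k-1}$, these being frozen as in \cite{BMMOZ}. It is \emph{exact} if it is exact at every stage.
\end{definition}

\begin{theorem}[{\cite[Theorem~2.8 and Remark~2.6(ii)]{BMMOZ}}]\label{thm_CF}
If $W\in\cW(p)\cup\cW(1)$ and $\psi\in\cI$, the recursion is exact at stage $1$.
\end{theorem}

The cited theorem assumes \eqref{coer}. To obtain the form above, apply it to $\psi+\delta|\lambda|$. As $\delta\downarrow0$, the corresponding relaxed energies decrease to $\cE_1$, by the bound in \eqref{conv}, and the cell densities decrease to $W_1$ and $\psi_1$. We use Theorem~\ref{thm_CF} only in Section~\ref{sec_sharp}.

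\subsection{Relaxation of the interfacial term}
The \emph{envelope} of $\psi$ is
\[
\Phi_\psi(x,M)\coloneqq\inf\Big\{\sum_{i=1}^m\psi(x,\lambda_i,\nu_i):m\in\N,\ \sum_{i=1}^m\lambda_i\otimes\nu_i=M\Big\}.
\]
It is sublinear and Lipschitz in $M$, uniformly in $x$, and it is the support function of the compact convex set
\[
K_\psi(x)\coloneqq\{T\in\R^{d\times N}:\lambda\cdot T\nu\leq\psi(x,\lambda,\nu)\text{ for all }\lambda,\nu\},
\]
which contains $0$. \v{S}ilhav\'y \cite[Theorem~2.3]{S} proved that $\psi_1(x,\lambda,\nu)=\Phi_\psi(x,\lambda\otimes\nu)$. Since $\psi_1$ has the same envelope as $\psi$, it follows that
\begin{equation}\label{psik}
\psi_k(x,\lambda,\nu)=\Phi_\psi(x,\lambda\otimes\nu)\qquad\text{for all }k\geq1.
\end{equation}

We need the usual staircase construction for densities that are only Borel in $x$.

\begin{lemma}\label{lem_stair}
Let $U$ be a bounded open set with Lipschitz boundary. Let $\vartheta(x,\lambda,\nu)\leq C|\lambda|$ be Borel in $x\in U$ and, for each fixed $x$, an $x$-independent member of $\cI$. For every $M\in L^1(U;\R^{d\times N})$ and $\eps>0$ there is $v\in SBV(U;\R^d)$ with zero trace such that $\nabla v=-M$, $\|v\|_{L^1}\leq\eps$, and
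\[
\int_{S_v}\vartheta(x,[v],\nu_v)\,\de\cH^{N-1}\leq\int_U\Phi_\vartheta(x,M)\,\de x+\eps.
\]
\end{lemma}

\begin{proof}
First, the statement holds with the last inequality replaced by $|Dv|(U)\leq C\|M\|_{L^1}$. Indeed, take a locally finite partition of $U$ into small cubes. On each cube, Alberti's theorem \cite[Theorem~3]{Al} gives an $SBV$ function with gradient $-M$ and total variation at most $C\int|M|$. Subtract its mean, extend it by zero, and sum over the cubes. The Poincar\'e and trace inequalities give the required bounds.

Next, fix a countable dense set of pairs $(\lambda,\nu)$ and enumerate the finite families of such pairs. For each $x$ choose the first family with
\[
\Big|M(x)-\sum\lambda_i\otimes\nu_i\Big|<\eps,\qquad\sum\vartheta(x,\lambda_i,\nu_i)<\Phi_\vartheta(x,M(x))+\eps.
\]
This partitions $U$ into countably many measurable sets. Keeping finitely many of them and approximating their characteristic functions in $L^1$, we obtain finitely many pairs $(\lambda_i,\nu_i)$ and functions $0\leq\phi_i\in C^1_c(U)$ with
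\[
\Big\|M-\sum\phi_i\lambda_i\otimes\nu_i\Big\|_{L^1}\leq C\eps,\qquad
\sum\int_U\phi_i\,\vartheta(x,\lambda_i,\nu_i)\,\de x\leq\int_U\Phi_\vartheta(x,M)\,\de x+C\eps.
\]
Let $\{\cdot\}$ denote the fractional part and put $v_{n,t}\coloneqq-\frac1n\sum_i\phi_i\,\{n\,x\cdot\nu_i+t\}\,\lambda_i$. Then $v_{n,t}=O(1/n)$ and $\nabla v_{n,t}=-\sum\phi_i\lambda_i\otimes\nu_i+O(1/n)$. The $i$-th summand jumps by $\phi_i\lambda_i/n$ across hyperplanes with normal $\nu_i$ and spacing $1/n$. By subadditivity and Fubini's theorem, the mean over $t\in(0,1)$ of the interfacial energy of $v_{n,t}$ is at most $\sum\int\phi_i\,\vartheta(x,\lambda_i,\nu_i)\,\de x$. Choose $n$ large and a $t$ for which this bound holds, and correct the gradient by the first paragraph at a cost $C\eps$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\begin{proposition}\label{prop_first}
Let $\psi\in\cI$, $(g,G)\in SD^p$, and $\mu\coloneqq Dg-G\cL^N$. Then
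\[
\inf_{\{u_n\}\in\cR(g,G)}\liminf_{n\to\infty}\int_{S_{u_n}}\psi(x,[u_n],\nu_{u_n})\,\de\cH^{N-1}=\Phi_\psi(x,\mu)(\Omega).
\]
The infimum is unchanged if we require $\nabla u_n=G$.
\end{proposition}

\begin{proof}
Let $\Phi^\delta$ be the envelope of $\psi^\delta\coloneqq\psi+\delta|\lambda|$. For every $\eps>0$ we have $\psi^\delta(x,\cdot,\cdot)\leq(1+\eps)\psi^\delta(x',\cdot,\cdot)$ when $x'$ is close to $x$, so $\Phi^\delta$ is continuous. Also $\Phi^\delta\downarrow\Phi_\psi$ as $\delta\downarrow0$.

If $\{u_n\}\in\cR(g,G)$, then $D^su_n\to\mu$ weakly-*. By Reshetnyak's lower semicontinuity theorem \cite[Theorem~2.38]{AFP}, the lower limit in the statement is at least $\Phi^\delta(x,\mu)(\Omega)-\delta\sup_n|Du_n|(\Omega)$. Letting $\delta\to0$ gives one inequality.

For the other, extend $g$ to $\R^N$ so that $|Dg|(\partial\Omega)=0$, and let $g_n$ be mollifications of $g$. Then $(\nabla g_n-G)\cL^N\to\mu$ strictly in $\Omega$, and so $\int_\Omega\Phi^\delta(x,\nabla g_n-G)\,\de x\to\Phi^\delta(x,\mu)(\Omega)$ by \cite[Theorem~2.39]{AFP}. Let $v_n$ be given by Lemma~\ref{lem_stair} with $\vartheta=\psi^\delta$, $M=\nabla g_n-G$, and $\eps=1/n$. The functions $u_n\coloneqq g_n+v_n$ have gradient $G$, tend to $g$, and are bounded in $BV$ because $\psi^\delta\geq\delta|\lambda|$. Their interfacial energy is at most $\Phi^\delta(x,\mu)(\Omega)+o(1)$. Let $\delta\to0$.
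\end{proof}

\section{Prescribing the energy of each level}\label{sec_main}

\begin{theorem}[Realization of level-dependent energies]\label{thm_main}
Let $\psi^\circ\in\cI$ be independent of $x$, let $\Phi$ be its envelope, and let $1=c_1\geq c_2\geq\dots\geq0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\psi^\circ$ has a null relation, and $c_k\in\{0,1\}$ for all $k$;
\item[(b)] $d=N$ and $\psi^\circ(\lambda,\nu)=|\lambda\cdot\nu|$, so that $\Phi(M)=|\tr M|$.
\end{itemize}
For all $\eps>0$ and $r\in\N$ there exist $\psi\in\cI$, a compact set $F\subset\Omega$, and Borel functions $1\geq w_1\geq w_2\geq\dots\geq0$ on $\Omega$ with the following properties.
\begin{itemize}
\item[(i)] $\cL^N(\Omega\setminus F)<\eps$, and for $x\in F$ we have $\psi(x,\cdot,\cdot)=\psi^\circ$ and $w_k(x)=c_k$ for all $k$.
\item[(ii)] $\psi$ is of class $C^\infty$ in $x$, and $\|\partial_x^\alpha(\psi-\psi^\circ)\|<\eps$ for $|\alpha|\leq r$.
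\item[(iii)] For every admissible $W$, every $k\in\N$, and all $g\in SBV(\Omega;\R^d)$ and $B_1,\dots,B_k\in L^p(\Omega;\R^{d\times N})$,
\begin{equation}\label{main}
\int_\Omega W^{**}(x,B_1)\,\de x\leq\cE_k(g,\bB_k)-\cD_k(g,\bB_k)\leq\int_\Omega W(x,B_1)\,\de x,
\end{equation}
where, with $B_{k+1}\coloneqq\nabla g$,
\[
\cD_k(g,\bB_k)\coloneqq\sum_{j=1}^k\int_\Omega w_j\,\Phi(B_{j+1}-B_j)\,\de x+\int_{S_g}w_k\,\Phi([g]\otimes\nu_g)\,\de\cH^{N-1}.
\]
\end{itemize}
\end{theorem}

For convex $W$ the two bounds in \eqref{main} coincide, and case (b) gives \eqref{intro}. Note that $\psi^\circ$ has a null relation also in case (b), namely $e_1\otimes e_2+(-e_1)\otimes e_2=0$. The hypotheses of the theorem remain in force throughout this section.

\subsection{Small perturbations with a prescribed envelope}

\begin{lemma}\label{lem_soft}
Let $Z\subset\Omega$ be open, and let $w\colon\overline\Omega\to[0,1]$ be locally constant on $Z$ and equal to $1$ outside $Z$. In case (a), let $w$ take only the values $0$ and $1$. Then there is $\psi\in\cI$ satisfying Theorem~\ref{thm_main}(ii), equal to $\psi^\circ$ for $x\notin Z$, and such that $\Phi_\psi(x,M)=w(x)\Phi(M)$.
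\end{lemma}

\begin{proof}
Write the null relation as $\sum t_i\lambda_i\otimes\nu_i=0$ with $t_i>0$ and $|\lambda_i|=1$. Let $U\subset\Sph^{d-1}\times\Sph^{N-1}$ be an open set containing the pairs $(\lambda_i,\nu_i)$. Suppose that $\lambda\cdot T\nu\leq0$ on $U$. The relation gives $\lambda_1\cdot T\nu_1=0$, so the harmonic function $(\lambda,\nu)\mapsto\lambda\cdot T\nu$ on $\R^{d+N}$ has a local maximum at $(\lambda_1,\nu_1)$. Hence $T=0$. By compactness of the unit sphere of $\R^{d\times N}$, there is then a finite set $\cP\subset U$ such that
\begin{equation}\label{span}
\max_{(\lambda,\nu)\in\cP}\lambda\cdot T\nu>0\qquad\text{for every }T\neq0.
\end{equation}
This property survives small perturbations of $\cP$. As $N\geq2$, we may assume that the normals occurring in $\cP$ are parallel neither to each other nor to any $\nu_i$.

Each $(\lambda',\nu')\in\cP$ is close to some $(\lambda_i,\nu_i)$ when $U$ is small. Take a continuous $\zeta\colon\Sph^{N-1}\to[0,1]$ supported in a small cap around $\nu'$, with $\zeta(\nu')=1$. On that cap replace $\psi^\circ$ by
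\[
(1-\zeta(\nu))\,\psi^\circ(\lambda,\nu)+\zeta(\nu)\,\psi^\circ\big(\lambda+(\lambda\cdot\lambda')(\lambda_i-\lambda'),\nu_i\big),
\]
and make the symmetric change on the opposite cap. The new density belongs to $\cI$ and vanishes on $\cP$. It is as close to $\psi^\circ$ as we wish if $U$ and the caps are small, and the closed caps can be chosen to avoid all the $\pm\nu_i$.

Fix a nonempty symmetric open set $V_0\subset\Sph^{N-1}$ whose closure avoids the $\pm\nu_i$. Repeating the construction with smaller and smaller $U$, we find pairwise disjoint symmetric open sets $V_0,V_1,V_2,\dots$, finite sets $\cP_j\subset\Sph^{d-1}\times V_j$ satisfying \eqref{span}, and densities $\psi^j\in\cI$, $j\geq1$, such that
\[
\psi^j=0\text{ on }\cP_j,\qquad\psi^j=\psi^\circ\text{ for }\nu\notin V_j,\qquad\|\psi^j-\psi^\circ\|\leq2^{-j^2}.
\]
Choose $a\in C^\infty(\R^N;[0,\frac12])$ with $\{a>0\}=Z$, and $\theta\in C_c^\infty((\frac12,4);[0,1])$ with $\theta=1$ on $[1,2]$. For $j_0\in\N$ set
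\[
\psi'\coloneqq\psi^\circ+\sum_{j>j_0}\theta\big(2^{j-j_0}a(x)\big)(\psi^j-\psi^\circ),\qquad\psi\coloneqq w\psi^\circ+(1-w)\psi'.
\]
For fixed $(x,\nu)$, both functions are convex combinations of $\psi^\circ$ and at most one $\psi^j$. The coefficient $(1-w)\theta(2^{j-j_0}a)$ is smooth, because it has compact support in $Z$. Its $C^s$ norm is at most $C_s2^{js}$, with $C_s$ independent of $j_0$. Thus $\psi\in\cI$, and (ii) holds for large $j_0$.

It remains to compute the envelope at a point $x\in Z$ with $w(x)<1$. There $\psi'$ vanishes on some $\cP_j$. If $w(x)=0$, then \eqref{span} gives $K_\psi(x)=\{0\}$, which settles case (a). In case (b), $\psi\geq w|\lambda\cdot\nu|$ shows that $sI\in K_\psi(x)$ for $|s|\leq w(x)$. Conversely, let $T\in K_\psi(x)$. For $\nu\in V_0$ we have $\lambda\cdot T\nu\leq0$ for all $\lambda\perp\nu$, so every $\nu\in V_0$ is an eigenvector of $T$. Hence $T=sI$. If $s\neq0$, \eqref{span} gives a pair in $\cP_j$ with $0<s\,\lambda\cdot\nu\leq w(x)|\lambda\cdot\nu|$. Therefore $|s|\leq w(x)$.
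\end{proof}

\subsection{A separating crack that bears little stress}
In this subsection, \emph{periodic} means invariant under $y\mapsto y+e_1$ in $\R^2$.

\begin{lemma}\label{lem_koch}
For every $\delta>0$ there exist smooth periodic maps $\eta\colon\R^2\to[0,1]$ and $\tau\colon\R^2\to\R^{2\times2}$, supported in $\{1<y_2<3\}$, and a periodic union $D$ of closed squares of a grid $h\mathbb Z^2$, $1/h\in\N$, such that $\{y_2\leq1\}\subset D\subset\{y_2<3\}$ and
\[
\dv\tau=0,\qquad|\tau-\eta I|\leq\delta,\qquad\eta=1\text{ in a neighbourhood of }\partial D.
\]
\end{lemma}

Thus $I-\tau$ is an equilibrated, almost hydrostatic stress that equals $I$ outside a strip and is at most $\delta$ on the crack $\partial D$. Balance of forces shows that $\partial D$ has length at least $1/\delta$ per period.

\begin{proof}
Let $\gamma\colon\R\to\R^2$ be the periodic von Koch curve with its standard parametrization, with $\gamma(0)=(0,2)$ and $\gamma(t+1)=\gamma(t)+e_1$. Its image $\Gamma$ lies in $\{2\leq y_2<\frac52\}$ and separates the two half-planes outside this strip. With $\alpha=\log3/\log4<1$,
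\[
C^{-1}|t-s|^\alpha\leq|\gamma(t)-\gamma(s)|\leq C|t-s|^\alpha\qquad\text{for }s,t\in[-2,2].
\]

\emph{Step 1.} We claim that there is $\Lambda$ with the following property. For every periodic open set $U\supset\Gamma$ and every $\eps>0$, there is a smooth periodic $v\colon\R^2\to\R^2$ supported in $U$, with $|\nabla v|\leq\Lambda$ everywhere and $|\nabla v-I|<\eps$ on $\Gamma$.

Let $\gamma_m$ be the piecewise affine interpolant of $\gamma$ with nodes in $m^{-1}\mathbb Z$. Then $|\gamma_m-\gamma|\leq Cm^{-\alpha}$, and $|\gamma_m(t)-\gamma_m(s)|\leq C\min\{m^{1-\alpha}|t-s|,|t-s|^\alpha\}$ on $[-2,2]$. Hence $f_m\coloneqq\gamma_m\circ\gamma^{-1}$ satisfies
\[
|f_m(y)-f_m(y')|\leq C\min\{m^{1-\alpha}|y-y'|^{1/\alpha},|y-y'|\}\qquad\text{on }\Gamma_0\coloneqq\gamma([-2,2]).
\]
We use Whitney's extension theorem in the following form \cite[Theorem~2.3.6]{Ho}. A Lipschitz map $f$ on a compact set $\Gamma_0$, with $|f(y)-f(y')|=o(|y-y'|)$ uniformly, has a $C^1$ extension whose gradient vanishes on $\Gamma_0$ and whose $C^1$ norm is at most $C(\Gamma_0)(\sup|f|+\operatorname{Lip}f)$. Let $\tilde f_m$ be this extension of $f_m|_{\Gamma_0}$.

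Choose $\zeta\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\zeta(\cdot-j)=1$, and put
\[
\tilde v_m(y)\coloneqq\sum_{j\in\mathbb Z}\zeta(y_1-j)\big(y-je_1-\tilde f_m(y-je_1)\big).
\]
This map is periodic, and its gradient is bounded in $\{1<y_2<3\}$ independently of $m$. Since $y-f_m(y)$ is periodic on $\Gamma$, we have $\tilde v_m=y-f_m(y)$ and $\nabla\tilde v_m=I$ on $\Gamma$. In particular $|\tilde v_m|\leq Cm^{-\alpha}$ within distance $m^{-\alpha}$ of $\Gamma$. Cutting off at this distance therefore keeps the gradient bounded independently of $m$. Taking $m$ large and mollifying proves the claim.

\emph{Step 2.} Fix $n\in\N$ and put $U_1\coloneqq\{1<y_2<3\}$. Given $U_j$, take $v_j$ from Step~1 with $U=U_j$ and $\eps=1/n$. Choose a periodic open set $U_{j+1}\supset\Gamma$, with closure in $U_j$, on which $|\nabla v_j-I|<1/n$. Choose also a smooth periodic $\eta_j$ with values in $[0,1]$, supported in $U_j$ and equal to $1$ on $U_{j+1}$. Then
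\[
|\nabla v_j-\eta_jI|\leq(\Lambda+2)\one_{U_j\setminus U_{j+1}}+1/n.
\]
Set $\eta\coloneqq\frac1n\sum_{j=1}^n\eta_j$ and $\tau\coloneqq\frac1n\sum_{j=1}^n\cof\nabla v_j$. On $2\times2$ matrices the cofactor is a linear isometry that fixes $I$, and the sets $U_j\setminus U_{j+1}$ are disjoint. Hence $|\tau-\eta I|\leq(\Lambda+3)/n\leq\delta$ for large $n$. Moreover $\dv\tau=0$, and $\eta=1$ on $U_{n+1}$.

Finally, let $D$ be the union of the closed grid squares that meet the lower component of $\R^2\setminus\Gamma$. Then $\partial D$ lies within distance $3h$ of $\Gamma$, and so in $U_{n+1}$ if $h$ is small.
\end{proof}

\subsection{Construction of the weights}\label{sec_weights}
A \emph{face} is a relatively open $(N-1)$-dimensional cube $P$ with edges parallel to the axes. A \emph{lens} $O_P$ around $P$ is the interior of the convex hull of $P$ and the points $x_P\pm s\nu_P$, where $x_P$ is the centre of $P$, $\nu_P$ its normal, and $s>0$. It is an open convex polytope containing $P$. For finitely many faces of one cubic grid, thin enough lenses are pairwise disjoint, and their closures lie in any given neighbourhood of the closed faces.

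We build a countable family of trees whose vertices are faces. Each face $P$ carries a lens, a \emph{rank} in $\N$, and a number $c(P)\in[0,1]$. The weight of a face of rank $k$ will drop to $c(P)$ at the $k$-th relaxation.

\smallskip\noindent\emph{The set $F$ and the roots.}
Let $F_0\subset\Omega$ be a finite union of closed cubes of a grid, with $\cL^N(\Omega\setminus F_0)<\eps/2$. Given $F_{n-1}$, divide its cubes into equal closed cubes $R^+$ of side at most $2^{-n}$. In each take concentric closed cubes $R^-\subset\operatorname{int}R$ and $R\subset\operatorname{int}R^+$, with sizes depending only on $n$, such that $F_n\coloneqq\bigcup R^-$ satisfies $\cL^N(F_{n-1}\setminus F_n)<2^{-n-1}\eps$. Let $\cQ_n$ be the family of the middle cubes $R$. The set $F\coloneqq\bigcap_nF_n$ is compact, and $\cL^N(\Omega\setminus F)<\eps$.

The faces of the cubes $R\in\cQ_n$ are the \emph{roots of generation $n$}. Give them pairwise disjoint lenses with closures in $\operatorname{int}R^+\setminus R^-$. Fix a sequence $(\ell_n)\subset\N$ that takes every value infinitely often. A root $P$ of generation $n$ has rank $\ell_n$, and $c(P)\coloneqq c_{\ell_n+1}$.

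\smallskip\noindent\emph{The children of a face.}
Faces of rank $1$ have no children. Let $P$ have rank at least $2$. Choose $\delta_P\in(0,1]$ and let $\eta,\tau,D,h$ be given by Lemma~\ref{lem_koch} with $\delta=\delta_P$. Translate and permute the coordinates so that $P\subset\{x_2=0\}$, and let $\hat x$ be the projection of $x$ onto this hyperplane. Let $P_m$, $m\in\N$, be compact cubes increasing to $P$, and let $\chi_m\in C^\infty_c(P;[0,1])$ equal $1$ near $P_m$. For numbers $\eps_m>0$ with $\eps_{m+1}<\eps_m/3$, put $y=(x_1,x_2)/\eps_m$, $D_m\coloneqq\eps_mD\times\R^{N-2}$, and
\[
\eta_{P,m}(x)\coloneqq\chi_m(\hat x)\,\eta(y),\qquad
\tau_{P,m}(x)\coloneqq\chi_m(\hat x)\begin{pmatrix}\tau(y)&0\\0&\eta(y)I_{N-2}\end{pmatrix}.
\]
The set $D_m$ is a union of cubes of a grid of side $h\eps_m$. The \emph{$m$-th sheet} of $P$ consists of the finitely many faces of this grid that lie in $\partial D_m$ and whose closure meets $\{x:\hat x\in P_m\}$. The faces in all the sheets are the \emph{children} $P'$ of $P$. Their rank is one less than that of $P$, and $c(P')\coloneqq c(P)$.

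The block matrix above is divergence-free. Hence $\dv\tau_{P,m}$ is bounded by $C\|\nabla\chi_m\|_\infty$ and is supported in a set of measure $O(\eps_m)$. We can therefore take $\eps_m$ so small that
\begin{equation}\label{divsmall}
\|\dv\tau_{P,m}\|_{L^N}\leq2^{-m}\delta_P,
\end{equation}
that $\eta_{P,m}$ and $\tau_{P,m}$ have compact support in $O_P\cap\{\eps_m<x_2<3\eps_m\}$, and that $\eta_{P,m}=1$ near the closed faces of the $m$-th sheet. Give these faces pairwise disjoint lenses with closures in $\{\eta_{P,m}=1\}$. The supports for different $m$ are disjoint, so $\eta_P\coloneqq\sum_m\eta_{P,m}$ and $\tau_P\coloneqq\sum_m\tau_{P,m}$ vanish outside $O_P$ and satisfy
\begin{equation}\label{shield}
0\leq\eta_P\leq1,\qquad|\tau_P-\eta_PI|\leq\delta_P,\qquad\eta_P=1\text{ on }\overline{O_{P'}}\text{ for every child $P'$ of $P$}.
\end{equation}

We arrange that $\sum_P\delta_P\leq1$. To do so, share a budget of $1$ among the roots, and let each face use half of its budget as $\delta_P$ and share the rest among its children. By construction, distinct faces of the same rank have disjoint lenses.

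\smallskip\noindent\emph{The weights.}
Define $X_P\coloneqq\overline{O_P}$ if $P$ has rank $1$, and otherwise
\[
X_P\coloneqq\overline P\cup\bigcup\{X_{P'}:P'\text{ is a child of }P\}.
\]
Each sheet is finite, and the sheets accumulate only on $\overline P$. By induction on the rank, $X_P$ is a compact subset of $\overline{O_P}$. Set
\begin{equation}\label{weights}
w_k\coloneqq\begin{cases}
c_k&\text{on }F,\\
c(P)&\text{on $O_P$, for $P$ of rank $1$, if }k=1,\\
c(P)&\text{on $X_P$, for $P$ of rank at most $k$, if }k\geq2,\\
1&\text{elsewhere.}
\end{cases}
\end{equation}
This is consistent, because $c(P)$ depends only on the generation $n$ of the root of $P$, and $X_P\subset F_{n-1}\setminus F_n$. Clearly $w_{k+1}\leq w_k$, and $w_k=c(P)$ on every face $P$ of rank $k$. A root $P$ meets no set $X_{P'}$ with $P'\neq P$. Therefore
\begin{equation}\label{onroots}
\text{on a root of rank }\ell,\qquad w_k=1\text{ for }k<\ell,\qquad w_k=c_{\ell+1}\text{ for }k\geq\ell.
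\end{equation}

\subsection{One step of the recursion}
For a finite matrix-valued measure $\beta$ on $\Omega$, put
\[
J_k(\beta)\coloneqq\int_\Omega w_k\,\de\Phi(\beta).
\]
This functional is subadditive, additive on mutually singular measures, and Lipschitz for the total variation norm. In the next two propositions $k\in\N$, $(g,G)\in SD^p$, and $\mu\coloneqq Dg-G\cL^N$.

\begin{proposition}[Lower bound]\label{prop_low}
If $\{u_n\}\in\cR(g,G)$, then $\liminf_nJ_k(D^su_n)\geq J_{k+1}(\mu)$.
\end{proposition}

\begin{proof}
By the layer-cake formula and Fatou's lemma, it suffices to prove for each $t\in[0,1)$ that
\begin{equation}\label{level}
\liminf_{n\to\infty}\Phi(D^su_n)(\{w_k>t\})\geq\Phi(\mu)(\{w_{k+1}>t\}).
\end{equation}
If $c_{k+1}>t$, put $Y_0\coloneqq\emptyset$. Otherwise let $Y_0$ be the union of $F$ and of the sets $X_P$, where $P$ runs over the roots of rank at most $k$ with $c(P)\leq t$. The set $Y_0$ is compact, because generation $n$ contributes finitely many compact subsets of $F_{n-1}$. Enumerate as $P^1,P^2,\dots$ the faces of rank $k+1$ with $c(P)\leq t$, if there are any. For $m\in\N$ set
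\[
Y_m\coloneqq Y_0\cup\bigcup_{i\leq m}X_{P^i},\qquad\eta^m\coloneqq1-\sum_{i>m}\eta_{P^i},\qquad\tau^m\coloneqq I-\sum_{i>m}\tau_{P^i}.
\]
Then $Y_m$ is a compact subset of $\{w_{k+1}\leq t\}$. Since the lenses $O_{P^i}$ are disjoint, $0\leq\eta^m\leq1$ and $\eta^m\to1$ at every point. Moreover
\[
|\tau^m-\eta^mI|\leq\delta_m\coloneqq\sum_{i>m}\delta_{P^i},\qquad\delta_m\to0.
\]

We claim that
\begin{equation}\label{vanish}
\eta^m=0\qquad\text{on }\{w_k\leq t\}\setminus Y_m.
\end{equation}
Let $x$ belong to this set. If $x\in F$, then $c_{k+1}\leq c_k\leq t$ and $x\in Y_0$, which is excluded. So $x\in X_P$ for a face $P$ of rank at most $k$ with $c(P)\leq t$. If the root of $P$ had rank $\ell\leq k$, then $c_{k+1}\leq c_{\ell+1}\leq t$, and again $x\in Y_0$. Hence $P$ descends from some $P^i$, and $x\in X_{P'}$ for a child $P'$ of $P^i$. As $x\notin Y_m$, we have $i>m$, and \eqref{shield} proves \eqref{vanish}.

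Let $K\coloneqq K_{\psi^\circ}$, take $T\in C^1_c(\Omega\setminus Y_m;\R^{d\times N})$ with values in $K$, and put $\sigma\coloneqq T\tau^m$. Truncating the series that define $\tau^m$, we obtain $C^1_c$ fields that converge to $\sigma$ boundedly at every point. By \eqref{divsmall}, their divergences converge in $L^N$ to some $f$. Since $BV\subset L^{N/(N-1)}$, dominated convergence gives
\[
\int_\Omega\sigma:\de Du=-\int_\Omega f\cdot u\,\de x\qquad\text{for all }u\in BV(\Omega;\R^d).
\]
By \eqref{conv}, $u_n\rightharpoonup g$ in $L^{N/(N-1)}$ and $\int\sigma:\nabla u_n\,\de x\to\int\sigma:G\,\de x$. Therefore
\[
\int_\Omega\sigma:\de D^su_n\to\int_\Omega\sigma:\de\mu.
\]
Now use $|\sigma-\eta^mT|\leq C\delta_m$, the inequality $T:M\leq\Phi(M)$, and \eqref{vanish}. They give
\[
\int_\Omega\eta^mT:\de\mu\leq\liminf_{n\to\infty}\Phi(D^su_n)(\{w_k>t\})+C\delta_m\Big(|\mu|(\Omega)+\sup_n|Du_n|(\Omega)\Big).
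\]
The function $\Phi$ is the support function of $K$, and $0\in K$. So the supremum of the left-hand side over $T$ is $\int_{\Omega\setminus Y_m}\eta^m\,\de\Phi(\mu)$, which is at least $\int_{\{w_{k+1}>t\}}\eta^m\,\de\Phi(\mu)$. Letting $m\to\infty$ proves \eqref{level}.
\end{proof}

\begin{proposition}[Upper bound]\label{prop_up}
For every $\kappa>0$ there is $\{u_n\}\in\cR(g,G)$ with $\nabla u_n=G$ and $\limsup_nJ_k(D^su_n)\leq J_{k+1}(\mu)+\kappa$.
\end{proposition}

\begin{proof}
Call $\{z_n\}\subset SBV(\Omega;\R^d)$ a \emph{null sequence} if it is bounded in $BV$ and tends to $0$ in $L^1$. Call a measure $\beta$ \emph{movable} if for every $\kappa>0$ there is a null sequence with
\[
\limsup_{n\to\infty}J_k(\beta+Dz_n)\leq J_{k+1}(\beta)+\kappa.
\]
We first show that $\mu$ is movable.

\emph{Step 1: reduction.} Finite sums of mutually singular movable measures are movable, and so are limits of movable measures in total variation. Measures carried by $\{w_k=w_{k+1}\}$ are movable, with $z_n=0$. By \eqref{weights}, up to an $\cH^{N-1}$-null set, $\{w_k\neq w_{k+1}\}$ is covered by $F$ and by countably many \emph{flat pieces}. These are the faces of rank $k+1$ and, if $k=1$, the relatively open facets of the lenses of rank $1$. The measure $|\mu|$ is inner regular and vanishes on $\cH^{N-1}$-null sets. It is therefore enough to treat $\beta=\mu\res A$, where $A$ is either $F$ or a compact subset of a flat piece. On $F$, and on each flat piece, $w_{k+1}$ equals a constant $c$. If $c=1$, then $w_k=1$ there as well, so we assume $c<1$.

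\emph{Step 2: case (a).} Here $c=0$. Suppose first that $A=F$. Let $n$ run through the generations with $\ell_n=k$, so that $w_k=0$ on the faces of the cubes in $\cQ_n$. Let $x_R$ be the centre of $R$, let $g_R$ and $G_R$ be the means of $g$ and $G$ over $R$, and put
\[
z_n\coloneqq-\sum_{R\in\cQ_n}\one_R\,\big(g-g_R-G_R(x-x_R)\big).
\]
This is a null sequence by the Poincar\'e and trace inequalities. Outside $\bigcup\partial R$, the total variation of $\mu\res F+Dz_n$ is at most $|\mu|(F_{n-1}\setminus F)+\sum_R\int_R|G-G_R|\,\de x$, which tends to $0$. Hence $J_k(\mu\res F+Dz_n)\to0$.

Suppose next that $A$ lies in a flat piece $P$ with normal $\nu$. Then $\beta=\phi\otimes\nu\,\cH^{N-1}\res P$ with $\phi$ integrable, and by density we may assume $\phi\in C^1_c(P;\R^d)$. If $P$ is a face of rank $k+1$, use the coordinates of Section~\ref{sec_weights}, with $\nu=e_2$, and put
\[
z_m(x)\coloneqq-\phi(\hat x)\,\one_{D_m\cap\{x_2>0\}}(x).
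\]
The measure $\beta+Dz_m$ has an absolutely continuous part of mass $O(\eps_m)$. The rest is carried by $\partial D_m\cap\{\hat x\in\supp\phi\}$. By periodicity, the area of this set is bounded in $m$, so $\{z_m\}$ is a null sequence. For large $m$ the set is covered, up to an $\cH^{N-1}$-null set, by children of $P$, on which $w_k=0$. Hence $J_k(\beta+Dz_m)\to0$. If $P$ is a facet of a lens of rank $1$, take $\nu$ to be the inner normal and $\hat x$ the projection onto the plane of $P$. The same argument applies with the slab $\{0<(x-\hat x)\cdot\nu<1/m\}$ in place of $D_m\cap\{x_2>0\}$, because $w_1=0$ in the lens.

\emph{Step 3: case (b).} Now $J_k(\beta+Dz)=\int w_k\,\de|b+\dv z|$, where $b\coloneqq\tr\beta$ and the divergence is distributional. There are $\Lambda<\infty$ and $r_n\to0$ with the following property. For each $n$ there are finitely many faces of side $r_n$ on which $w_k=c$, such that every $y\in A$ is within distance $\Lambda r_n$ of the centre $\pi_n(y)$ of one of them. For $A=F$, use the roots of rank $k$. For $A$ in a face of rank $k+1$, use its sheets, with $\Lambda=3/h+\sqrt N$. For $A$ in a facet of a lens, use small faces inside the lens. We choose $\pi_n$ to be Borel.

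Let $\rho\geq0$ be a smooth mollifier supported in $\{|x|<\frac12\}$, and let $\rho_n\coloneqq r_n^{-N}\rho(\cdot/r_n)$. We move $b$ onto the faces in three operations.

First, choose $\varphi\in C^1_c(\Omega)$ with $|\varphi\tr\mu-b|(\Omega)<\kappa/2$, and put $z_n'\coloneqq(\varphi g)*\rho_n-\varphi g$. The measures $\varphi\tr\mu$ and $\dv(\varphi g)$ differ by an $L^1$ function. Hence
\[
\limsup_{n\to\infty}|b+\dv z_n'-b*\rho_n|(\Omega)\leq\kappa.
\]

Second, put
\[
z_n''(x)\coloneqq\int_A\int_0^1(y-\pi_n(y))\,\rho_n\big(x-(1-s)\pi_n(y)-sy\big)\,\de s\,\de b(y).
\]
Then $\|z''_n\|_{L^1}\leq\Lambda r_n|b|(A)$, $\|\nabla z_n''\|_{L^1}\leq C\Lambda|b|(A)$, and
\[
b*\rho_n+\dv z_n''=\int_A\rho_n(\cdot-\pi_n(y))\,\de b(y).
\]

Third, for $i=1,\dots,N$ consider the compactly supported $SBV$ field
\[
\xi_i(x)\coloneqq\Big(\one_{\{x_i>0\}}\int_{-\infty}^{\infty}\rho(x+se_i)\,\de s-\int_{-\infty}^0\rho(x+se_i)\,\de s\Big)e_i.
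\]
The measure $\rho\cL^N+\dv\xi_i$ is a probability measure on $\{x_i=0,\ |x|<\frac12\}$. Let $z_n'''$ be the sum, over our faces with centre $y'$ and normal $e_i$, of the fields $b(\pi_n^{-1}(y'))\,r_n^{1-N}\xi_i((x-y')/r_n)$.

The sum $z_n\coloneqq z_n'+z_n''+z_n'''$ is a null sequence. Up to an error of total variation $\kappa+o(1)$, the measure $b+\dv z_n$ has mass at most $|b|(A)$ and is carried by $\{w_k=c\}$. Since $J_{k+1}(\beta)=c\,|b|(A)$, the measure $\beta$ is movable.

\emph{Step 4: restoring the gradient.} Fix a null sequence with $\limsup_nJ_k(\mu+Dz_n)\leq J_{k+1}(\mu)+\kappa/2$. The fields $M_n\coloneqq\nabla g+\nabla z_n-G$ are bounded in $L^1$. Let $s>0$. Using a finite net in the unit sphere of $\R^{d\times N}$, we find $\Lambda_s$ such that every $M$ can be written as $\sum\lambda_i\otimes\nu_i$ with
\[
\sum\Phi(\lambda_i\otimes\nu_i)\leq\Phi(M)+s|M|,\qquad\sum|\lambda_i|\leq\Lambda_s|M|.
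\]
The envelope of $\vartheta\coloneqq w_k(x)\Phi(\lambda\otimes\nu)+s|\lambda|/\Lambda_s$ is thus at most $w_k(x)\Phi(M)+2s|M|$. Lemma~\ref{lem_stair} gives $v_n\to0$ in $L^1$ with $\nabla v_n=-M_n$ and
\[
J_k(D^sv_n)+\frac s{\Lambda_s}|D^sv_n|(\Omega)\leq J_k(M_n\cL^N)+2s\|M_n\|_{L^1}+\frac1n.
\]
Hence $u_n\coloneqq g+z_n+v_n$ defines a sequence in $\cR(g,G)$ with $\nabla u_n=G$, and
\[
J_k(D^su_n)\leq J_k(\mu+Dz_n)+2s\|M_n\|_{L^1}+1/n.
\]
Taking $s$ small completes the proof.
\end{proof}

\subsection{Proof of the realization theorem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $Z$ be the union of the lenses of rank $1$, and let $\psi$ be given by Lemma~\ref{lem_soft} with $w=w_1$. Since $Z\cap F=\emptyset$, properties (i) and (ii) hold, and $\Phi_\psi=w_1\Phi$.

We prove \eqref{main} by induction. We have $\cD_1(g,B_1)=J_1(Dg-B_1\cL^N)$. The lower bound for $k=1$ follows from Proposition~\ref{prop_first} and the weak lower semicontinuity of $B\mapsto\int W^{**}(x,B)\,\de x$. The upper bound follows from the same proposition, using sequences with $\nabla u_n=B_1$.

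Assume \eqref{main} for $k$, and let $\{u_n\}\in\cR(g,B_{k+1})$ with $B_{k+1}\in L^p$. We have
\[
\cD_k(u_n,\bB_k)=J_k(D^su_n)+\int_\Omega w_k\Phi(\nabla u_n-B_k)\,\de x+\sum_{j<k}\int_\Omega w_j\Phi(B_{j+1}-B_j)\,\de x.
\]
The middle term is weakly lower semicontinuous in $\nabla u_n$, and it is constant along the sequences of Proposition~\ref{prop_up}. By Propositions~\ref{prop_low} and~\ref{prop_up}, the infimum of $\liminf_n\cD_k(u_n,\bB_k)$ over $\cR(g,B_{k+1})$ is therefore $\cD_{k+1}(g,\bB_{k+1})$. The outer terms in \eqref{main} do not depend on $u_n$, so \eqref{main} holds for $k+1$.
\end{proof}

\begin{remark}\label{rmk}
\begin{itemize}
\item[(i)] \emph{Monotonicity is necessary.} Suppose that \eqref{main} holds with $\Phi=|\tr|$, a convex $W$, and some bounded Borel weights. Take $g=e_1\one_R$ for a cube $R\Subset\Omega$, and $B_j=0$ for all $j$. The constant sequence in \eqref{Ek} gives $\int_{\partial R}(w_k-w_{k+1})|e_1\cdot\nu|\,\de\cH^{N-1}\geq0$. Averaging over translates of $R$ and shrinking $R$, we get $w_{k+1}\leq w_k$ almost everywhere.
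\item[(ii)] \emph{Freezing plays no role.} In \eqref{Ek}, replace $\bB_{k-1}$ by fields that converge to it weakly in $L^p$, in the spirit of \cite{BMMOZ2}. Then \eqref{main} still holds, with the same proof, because the volume terms in the lower bound are jointly convex in the fields.
\item[(iii)] \emph{Dropping the $BV$ bound does not restore the cell formulas.} Let $\widetilde\cE_1$ be defined like $\cE_1$, without the last condition in \eqref{conv}. All our recovery sequences have gradient $G$. A diagonal argument in $L^1$ therefore gives $\widetilde\cE_1(g,G)\leq\int_\Omega W(x,G)\,\de x+J_k(Dg-G\cL^N)$ for every $k$. For the density constructed in Theorem~\ref{thm_sharp}(ii) below, the cell formulas then fail already at the first stage.
\end{itemize}
\end{remark}

\section{The optimal substitute for coercivity}\label{sec_sharp}

Consider the following condition on $\psi\in\cI$:
\begin{equation}\tag{N}\label{N}
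\text{at no point of $\overline\Omega$ does $\psi$ have a null relation of length at most $dN$.}
\end{equation}

\begin{theorem}[Range of validity of the recursion]\label{thm_sharp}
\begin{itemize}
\item[(i)] The densities satisfying \eqref{N} form an open subset of $\cI$. If $\psi$ satisfies \eqref{N} and $W$ is admissible, then $W_k(\cdot,\cdot,\bB_k)\in\cW(1)$ and $\psi_k\in\cI$ for all $k\in\N$ and all matrices $B_1,\dots,B_k$, and the recursion is exact.
\item[(ii)] Let $\psi^\circ\in\cI$ be independent of $x$ and violate \eqref{N}. For every $\eps>0$ there are $\psi\in\cI$, smooth in $x$, with $\|\psi-\psi^\circ\|<\eps$, and piecewise constant maps $g_k$ such that, for every admissible $W$ and every $k\in\N$,
\begin{equation}\label{drop}
\lim_{t\to\infty}\frac{\cE_{k+1}(tg_k,0,\dots,0)}t=0<\lim_{t\to\infty}\frac{\cE_k(tg_k,0,\dots,0)}t.
\end{equation}
The recursion for $(W,\psi)$ is not exact at any stage $k\geq2$.
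\end{itemize}
In particular, for admissible $W$ and $x$-independent $\psi^\circ\in\cI$, the recursion is exact for all $\psi$ in a neighbourhood of $\psi^\circ$ in $\cI$ if and only if $\psi^\circ$ satisfies \eqref{N}.
\end{theorem}

\begin{proof}
\emph{Step 1: openness.} Take a convergent sequence of densities that violate \eqref{N}. Normalize their null relations by $\sum|\lambda_i|=1$, and pass to a subsequence along which the length is constant and the points and pairs converge. Discarding the terms that tend to zero, we obtain a null relation of length at most $dN$ for the limit density.

\emph{Step 2: an alternative.} Let $\psi$ satisfy \eqref{N}, and let $x_0\in\overline\Omega$. We claim that one of the following holds:
\begin{itemize}
\item[(I)] there are $T\in\R^{d\times N}$ and $c>0$ with $\psi(x,\lambda,\nu)-\lambda\cdot T\nu\geq c|\lambda|$ for all $x$ near $x_0$;
\item[(II)] $\Phi_\psi(x_0,\cdot)\equiv0$.
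\end{itemize}
Consider the compact set $\Sigma\coloneqq\{\lambda\otimes\nu:|\lambda|=1,\ \psi(x_0,\lambda,\nu)=0\}$. If $0$ is not in its convex hull, there is $T'$ with $T':M<0$ for all $M\in\Sigma$. By compactness, (I) holds with $T$ a small positive multiple of $T'$. Otherwise, write $0$ as a convex combination of as few points of $\Sigma$ as possible. These points are affinely independent, and by \eqref{N} there are exactly $dN+1$ of them. So $0$ is interior to their convex hull. Every matrix is then a non-negative combination of them, and (II) holds.

\emph{Step 3: bounds on $W_k$.} By \eqref{psik}, every $\psi_k$ has envelope $\Phi_\psi$. We apply Lemma~\ref{lem_stair} on $Q$, with $x$ frozen. Adding $(A'-A)y+v$, where $\nabla v=A-A'$, to a competitor gives
\begin{equation}\label{lip}
W_k(x,A',\bB_k)\leq W_k(x,A,\bB_k)+\Phi_\psi(x,A'-A).
\end{equation}
The linear competitor gives $W_k(x,B_k,\bB_k)\leq W_{k-1}(x,B_k,\bB_{k-1})$. If $B_1=\sum t_iA_i$ is a convex combination, we test $W_1(x,B_1,B_1)$ with $B_1y+v$, where $\nabla v=A_i-B_1$ on a set of measure $t_i$. Combining these estimates, and writing $B_{k+1}\coloneqq A$, we obtain
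\begin{equation}\label{sandwich}
\begin{split}
W^{**}(x,B_1)&\leq W_k(x,A,\bB_k)\\
&\leq\sum_it_i\big(W(x,A_i)+\Phi_\psi(x,B_1-A_i)\big)+\sum_{j=1}^k\Phi_\psi(x,B_{j+1}-B_j).
\end{split}
\end{equation}
The lower bound is Jensen's inequality for $k=1$, and it is inherited at the later stages. Thus, for fixed $\bB_k$, the function $W_k$ is Lipschitz in $A$ and at most $C(1+|A|)$, uniformly in $x$.

\emph{Step 4: continuity in $x$.} We show that the maps
\begin{equation}\label{maps}
x\mapsto\frac{W_k(x,\cdot,\bB_k)}{1+|\cdot|},\qquad x\mapsto\frac{\Phi_\psi(x,\cdot)}{1+|\cdot|}
\end{equation}
are continuous in the supremum norm at every $x_0\in\overline\Omega$.

In case (I), let $\tilde\psi\coloneqq\psi-\lambda\cdot T\nu$, and let $\widetilde W_k,\tilde\psi_k$ be the cell densities generated by $(W,\tilde\psi)$ near $x_0$. Given $\eps>0$, for $x,x'$ close to $x_0$ we have \eqref{Wcont} and $\tilde\psi(x,\cdot,\cdot)\leq(1+\eps)\tilde\psi(x',\cdot,\cdot)$. These two inequalities pass through the cell formulas to $\widetilde W_k$ and $\tilde\psi_k$, and the second passes to $\Phi_{\tilde\psi}$. By the Gauss--Green formula, $\int_{S_u}[u]\otimes\nu_u\,\de\cH^{N-1}$ equals $A-B$ on $\cC^{\rm bulk}(A,B)$ and $\lambda\otimes\nu$ on $\cC^{\rm surf}(\lambda,\nu)$. Induction gives
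\[
W_k(x,A,\bB_k)=\widetilde W_k(x,A,\bB_k)+T:(A-B_1),
\]
and clearly $\Phi_\psi(x,M)=\Phi_{\tilde\psi}(x,M)+T:M$. Together with the linear growth from Step~3, this proves continuity at $x_0$.

In case (II), note that $\Phi_\psi$ is upper semicontinuous in $x$ and uniformly Lipschitz in $M$. Hence $\max_{|M|=1}\Phi_\psi(x,M)\to0$ as $x\to x_0$. In \eqref{sandwich}, choose a convex combination that almost attains $W^{**}(x_0,B_1)$. Since $W$ and $W^{**}$ are continuous, we find $W_k(x_0,A,\bB_k)=W^{**}(x_0,B_1)$ and
\[
\sup_A\frac{|W_k(x,A,\bB_k)-W^{**}(x_0,B_1)|}{1+|A|}\to0\qquad\text{as }x\to x_0.
\]

The maps \eqref{maps} are therefore uniformly continuous on $\overline\Omega$. With \eqref{lip} and \eqref{psik}, this shows that $W_k(\cdot,\cdot,\bB_k)\in\cW(1)$ and $\psi_k\in\cI$. Theorem~\ref{thm_CF} now applies at each stage, and \eqref{exact} follows by induction. This proves (i).

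\emph{Step 5: proof of (ii).} The terms of a null relation of length at most $dN$ are linearly dependent, so they span a proper subspace of $\R^{d\times N}$. Let $T$ be orthogonal to it, with $0<|T|<\eps/2$. The density $\psi^\circ+|\lambda\cdot T\nu|$ has the same null relation, and its envelope satisfies $\Phi(M)\geq|T:M|$. In particular $\Phi(\lambda\otimes e_i)>0$ for some $\lambda$ and $i$. Apply Theorem~\ref{thm_main}(a) to this density, with $\eps/2$ in place of $\eps$ and with $c_k=0$ for $k\geq2$.

Choose $n$ with $\ell_n=k+1$, a cube $R\in\cQ_n$, and $g_k\coloneqq\lambda\one_R$. By \eqref{onroots},
\[
J_1(Dg_k)=J_k(Dg_k)>0=J_{k+1}(Dg_k).
\]
By \eqref{main}, $\cE_j(tg_k,0,\dots,0)=tJ_j(Dg_k)+O(1)$ as $t\to\infty$, which gives \eqref{drop}. Finally, \eqref{psik} and $\Phi_\psi=w_1\Phi$ show that the right-hand side of \eqref{exact} at stage $k+1$, evaluated at $(tg_k,0,\dots,0)$, is at least $tJ_1(Dg_k)$. So \eqref{exact} fails for large $t$.
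\end{proof}

\begin{remark}
Condition \eqref{N} is strictly weaker than \eqref{coer}. For $d=N$, the density $|\lambda-(\lambda\cdot\nu)\nu|+(\lambda\cdot\nu)^-$ allows free opening. Its nonzero cost-free jumps all have positive trace, so it satisfies \eqref{N}. If instead $\psi$ is even in $\lambda$, each nonzero cost-free jump yields a null relation of length $2\leq dN$. For even densities, \eqref{N} is therefore equivalent to \eqref{coer}. The densities $|\lambda\cdot\nu|$ and $(\lambda\cdot\nu)^\pm$ of \cite{OP} all violate \eqref{N}.
\end{remark}

\section{Conclusions and outlook}\label{sec_concl}

The recursive cell formulas of \cite{BMMOZ} extend from coercive densities to those satisfying \eqref{N}. No open class on which they are valid contains an $x$-independent density that violates \eqref{N}. In particular, among $x$-independent densities that are even in the jump, coercivity is exactly the condition for the formulas to be stable under perturbation.

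When \eqref{N} fails, the energy can depend on the level in a way that no formula with frozen $x$ detects. Near $|\lambda\cdot\nu|$, a single density produces any non-increasing sequence of yield thresholds with $c_1=1$ on a set of nearly full measure. The finer levels are then at least as resistant as the coarser ones.

Two questions remain open. The first is which sequences of disarrangement densities can occur near a general density that violates \eqref{N}, since in that generality Theorem~\ref{thm_main} provides only the weights $0$ and $1$. The second concerns regularity. Our perturbations are $C^\infty$ in $x$ but not analytic, and we do not control their derivatives in $\nu$. We do not know whether the iterated interfacial energy of a semialgebraic density must stabilize after finitely many steps.

\end{document}
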